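# The exact memory capacity sustained by coherence influx in quantum reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum reservoir with unitary input encoding needs *coherence influx*, that is, a non-unital channel. We determine how much memory a given influx can sustain. We consider $n$ sites that undergo the same channel $\mathcal N$ at every step, with arbitrary unitary dynamics in between and one measurement as the readout. We prove that (1) the largest linear memory capacity compatible with the echo state property is $(2\mathcal M+o(1))n$, where $\mathcal M$ is the regularized Holevo information of $\mathcal N$ over the ensembles whose mean entropy $\mathcal N$ lowers, and (2) these reservoirs are universal for fading memory tasks if and only if $\mathcal N$ is neither unital nor constant. There is no noise threshold. We also find the optimal input rate at every delay and the optimal number of sites for a given accuracy. The optimal reservoirs use fixed dynamics and local input gates, need no clock or ancillas, and work from every initial state. For qubits we evaluate $\mathcal M$ in closed form under resets with arbitrary unital noise. For a qubit channel $\mathbf r\mapsto W\mathbf r+\mathbf b$ with weak influx, the optimal memory capacity per qubit is $\frac{\sigma^2}{1-\sigma^2}\mathbf b^T(I-WW^T)^{-1}\mathbf b$ to leading order, where $\sigma$ is the largest singular value of $W$.

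## I. Introduction

Quantum reservoir computing (QRC) [1] processes a time series by driving a fixed open quantum system and training only the readout. The system has to forget its initial state, which is the echo state property (ESP). It also has to retain recent inputs, which is measured by the memory capacity (MC) [2].

Kobayashi, Tran and Nakajima [3] studied these requirements with the Pauli transfer matrix (PTM). They named the non-unital part $\mathbf b$ of the PTM the coherence influx, and proved that a unitarily encoded reservoir with $\mathbf b=0$ cannot have the nonstationary ESP. Related obstructions appear in [4, 5]. From simulations and a scalar model, they suggested that an analytical relation links the MC to the spectrum of the PTM. Their work thus raises a quantitative question: how much information processing can a given influx support?

The answer depends on counting measurements. With exact expectation values, the size of $\mathbf b$ can be absorbed into the readout weights, as in the scalar model of [3]. With finitely many shots, sampling noise limits the capacity [6], and scrambling reservoirs suffer from exponential concentration [7]. The universality theorems for dissipative reservoirs in [8, 9] use exact expectation values.

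Several earlier works bear on the question. Ben-Or, Gottesman and Hassidim [10] showed that weak non-unital qubit noise can replace fresh ancillas in a fault-tolerant circuit. The idea of using noise as a refrigerator is theirs. Müller-Hermes, Reeb and Wolf [11] used entropy production to bound quantum storage under unitary control. Ding and Qiu [12] related the Holevo information of a reservoir to its heat dissipation, and Tanabe [13] studied storage in classical memories with active repair through an entropy balance. Closest to our setting, Baumann, Stein and Linnhoff-Popien [14] proved that $k$ resets per step under depolarizing noise allow a memory depth of $e^{\Theta(k)}$. They also observed that amplitude damping allows a depth exponential in the system size. Their theorem concerns how long an input can remain visible, and it does not fix the constant in the exponent.

We determine how much a reservoir can remember, for every channel, with matching constants. The upper bound is an entropy balance. Unitary encoding cannot erase an old input, so the channel must remove the entropy of old inputs as well as the entropy that it creates. The harder part is to show that this is the only obstruction. A reservoir has no initialization stage and no time-dependent control, so one fixed dynamics must cool an arbitrary state, correct errors and update the memory.

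The paper establishes the following results.

- Every finite automaton that respects the entropy balance can be run by a locally encoded reservoir with the ESP (Thm. III.4).
- The optimal recall rates and the optimal linear MC are given by exact formulas (Thms. III.5 and III.6).
- Coherence influx gives single-shot universality for every non-constant channel, with a sharp count of the sites required (Thm. III.8).
- For qubits, the formulas have closed forms under resets and under weak influx (Thms. III.9 and III.10).

## II. Preliminaries

All logarithms are natural. We write $S(\rho)$ for the entropy and $S(\rho\|\omega)$ for the relative entropy.

### A. Pauli transfer matrix

Let $\mathcal N$ be a channel on $\mathbb C^d$. In a Hilbert–Schmidt orthonormal Hermitian basis whose first element is $I/\sqrt d$, its matrix is
$$\begin{pmatrix}1&\mathbf 0^T\\ \mathbf b&W\end{pmatrix}.$$
The vector $\mathbf b$ is the coherence influx [3]. The channel is unital exactly when $\mathbf b=0$, and constant exactly when $W=0$.

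**Definition II.1** (Reservoir). An *$n$-site reservoir over $\mathcal N$* is a measurable family of unitaries $U_u$ on $(\mathbb C^d)^{\otimes n}$, indexed by inputs $u\in\mathcal X$, with the update
$$\rho_t=\Phi_{u_t}(\rho_{t-1}),\qquad \Phi_u(\rho)=\mathcal N^{\otimes n}(U_u\rho U_u^\dagger).\tag{1}$$
It is *locally encoded* if
$$U_u=U_1Z_uU_2,\qquad Z_u=Z^{z_1(u)}\otimes\cdots\otimes Z^{z_k(u)}\otimes I,\tag{2}$$
where $U_1,U_2$ are fixed, $Z=\mathrm{diag}(e^{2\pi ij/d})_{j=0}^{d-1}$, and $z_i(u)\in\{0,\dots,d-1\}$.

For $n=1$, Eq. (1) is the general unitarily encoded model of [3]. Any Hamiltonian evolution between noise layers is absorbed into $U_u$. Our upper bounds hold for every reservoir and every $n$, and our constructions are locally encoded.

### B. Echo state property

**Definition II.2** (ESP). A reservoir has the *ESP* if $\|\rho_t-\rho_t'\|_1\to0$ for every input sequence and every pair of initial states. The *nonstationary ESP* [3] requires this distance to tend to zero after division by the smaller of the windowed standard deviations of the two trajectories, whenever the windowed variance of the input stays away from zero.

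Suppose that the ESP holds and that $(u_t)_{t\in\mathbb Z}$ is i.i.d. The images of the state space under $\Phi_{u_0}\circ\cdots\circ\Phi_{u_{-t}}$ are nested. Each diameter has the same law as that of a forward product of equal length, so the diameters tend to zero almost surely. The images therefore shrink to a single state $\rho_0$, the *echo state*. The resulting process $(\rho_t)$ is stationary and satisfies Eq. (1).

### C. Memory capacity

**Definition II.3** (Single-shot MC). Let the inputs be i.i.d. uniform on $[-1,1]$, and let $y$ be the outcome of a measurement of the echo state. Put
$$C_k^{MC}=\frac{\mathrm{Var}\,\mathbb E[u_{-k}\mid y]}{\mathrm{Var}\,u_{-k}},\qquad C_{tot}^{MC}=\sum_{k\ge0}C_k^{MC}.$$
Let $C_{\max}^{MC}(n)$ be the supremum of $C_{tot}^{MC}$ over all $n$-site reservoirs with the ESP and all measurements.

This is Jaeger's MC [2], with the indicators of the outcomes as regressors. No other features of $y$ give a larger value.

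**Definition II.4** (Recall). A reservoir with $K$ input letters *recalls $L$ inputs with error $\epsilon$* if it has the ESP and, after some washout time, a fixed measurement of $\rho_t$ returns $(u_{t-L+1},\dots,u_t)$ with probability at least $1-\epsilon$. This must hold for every initial state and every input sequence.

## III. Main results

### A. Entropy balance

**Definition III.1** (Balanced capacity). For a finite ensemble $\{p_v,\rho_v\}$ of states on $\ell$ sites, put $\rho_v'=\mathcal N^{\otimes\ell}(\rho_v)$ and
$$\chi=S\Big(\sum_vp_v\rho_v'\Big)-\sum_vp_vS(\rho_v'),\qquad \Delta=\sum_vp_v\big[S(\rho_v)-S(\rho_v')\big].$$
Define
$$\mathcal M=\sup_{\Delta>0}\frac{\chi}{\ell},\qquad R_L=\sup\frac1\ell\min\Big\{\Delta,\frac\chi L\Big\}.\tag{3}$$
The suprema run over all $\ell$ and all ensembles. If no ensemble has $\Delta>0$, we set $\mathcal M=0$.

Here $\chi$ is the information that survives one step, and $\Delta$ is the entropy that the step removes.

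**Proposition III.2** (Positivity). Each of $\mathcal M,R_1,R_2,\dots$ is positive if and only if $\mathbf b\ne0$ and $W\ne0$. Moreover, $LR_L$ increases to $\mathcal M$ as $L\to\infty$.

**Lemma III.3** (Entropy balance of the echo state). Consider an $n$-site reservoir with the ESP and i.i.d. inputs. Let
$$S_k=\mathbb E\,S\big(\mathbb E[\rho_0\mid u_{-k+1},\dots,u_0]\big),\qquad S_0=S(\mathbb E\rho_0).$$
For all $L\ge1$ and $k\ge0$:

1. Some ensemble on $n$ sites has $\Delta=S_{L-1}-S_L\ge0$ and $\chi=S_0-S_L$.
2. $S_0-S_L\le n\mathcal M$.
3. The outcome $y$ of any measurement of $\rho_0$ satisfies $I(u_{-k};y)\le S_k-S_{k+1}$ and $I(u_{-L+1},\dots,u_0;y)\le S_0-S_L$.

### B. Sufficiency of coherence influx

An *automaton* is a map $f:\Sigma\times\mathcal X\to\Sigma$, with $\Sigma$ and $\mathcal X$ finite. Its *fan-in* is $\max_m|f^{-1}(m)|$. For a word $w$, let $f(\Sigma,w)$ be the set of states that can result from reading $w$.

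**Theorem III.4** (Self-stabilizing simulation). Fix an ensemble on $\ell$ sites and numbers $0<r<\Delta/\ell$ and $0<\mu<\chi/\ell$. There are $c>0$ and $t_0$ such that the following holds for all sufficiently large $n$.

For every automaton with at most $e^{n\mu}$ states and fan-in at most $e^{nr}$, there is a locally encoded $n$-site reservoir with the ESP, and a measurement, whose outcome $y_t$ on $\rho_t$ satisfies
$$\Pr\big[y_t\notin f(\Sigma,u_{t-L+1}\cdots u_t)\big]\le(L+1)^2e^{-cn}.\tag{4}$$
This holds for every initial state, every input sequence, every $L\ge0$ and every $t\ge t_0+L$. The outcome $y_t$ is a function of a computational basis measurement of $U_2\rho_tU_2^\dagger$.

The washout time $t_0$ does not grow with $n$, and the error does not accumulate with $t$.

The proof assigns to each automaton state a large input subspace, which the channel compresses into a much smaller output subspace. The dimension gained allows a unitary to merge several automaton states into one. Two further chains of subspaces drain the rest of the Hilbert space into this code.

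### C. Exact memory capacity

**Theorem III.5** (Optimal recall).

1. If an $n$-site reservoir with $K$ letters recalls $L$ inputs with error $\epsilon$, then
$$(1-\epsilon)\ln K\le nR_L+\ln2,\qquad (1-\epsilon)L\ln K\le n\mathcal M+\ln2.$$
2. Fix $L$ and $0<R<R_L$. For large $n$, some locally encoded reservoir with $K=\lceil e^{nR}\rceil$ letters recalls $L$ inputs with exponentially small error.
3. Fix $K\ge2$ and $0<\mu<\mathcal M$. For large $n$, some locally encoded reservoir with $K$ letters recalls $\lfloor n\mu/\ln K\rfloor$ inputs with exponentially small error.

The reservoirs in statements 2 and 3 also have the nonstationary ESP.

**Theorem III.6** (Optimal linear MC). For every channel $\mathcal N$,
$$C_{\max}^{MC}(n)\le2n\mathcal M\quad\text{for all }n,\qquad \lim_{n\to\infty}\frac{C_{\max}^{MC}(n)}n=2\mathcal M.\tag{5}$$

**Remark III.7** (Shots and regularization). Running $N_s$ copies on the same input gives an $N_sn$-site reservoir. Every readout based on $N_s$ shots therefore has $C_{tot}^{MC}\le2N_sn\mathcal M$, whatever the Hamiltonian and the encoding.

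If $\mathcal N$ is the tensor product of a channel $\Lambda$ with the reset of a larger system, the constraint $\Delta>0$ can always be met. Then $\mathcal M$ is the classical capacity of $\Lambda$ [15]. The supremum over $\ell$ in Eq. (3) thus includes the regularization that classical capacity is known to need [16].

### D. Universality

A *fading memory functional* is a real function $F$ of the history $\mathbf u=(u_{-k})_{k\ge0}\in[-1,1]^{\mathbb N}$ that is continuous in the product topology. A reservoir with the ESP *computes $F$ to accuracy $\epsilon$* if, after some washout time, one measurement of a fixed observable gives a value within $\epsilon$ of $F(\mathbf u)$ with probability at least $1-\epsilon$. This is required for every history and every initial state.

For $0<\lambda<1$, let $n_\lambda(\epsilon)$ be the least size of a single reservoir that computes, by a suitable choice of observable, every $F$ satisfying
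$$|F(\mathbf u)-F(\mathbf v)|\le\sup_k\lambda^k|u_{-k}-v_{-k}|$$
to accuracy $\epsilon$.

**Theorem III.8** (Universality and its cost). Reservoirs over $\mathcal N$ compute every fading memory functional to every accuracy if and only if $\mathbf b\ne0$ and $W\ne0$. In that case the observable can be chosen with norm at most $\sup|F|$, and
$$n_\lambda(\epsilon)=(1+o(1))\,\frac{\ln^2(1/\epsilon)}{2\mathcal M\ln(1/\lambda)}\qquad(\epsilon\to0).\tag{6}$$

### E. Closed forms for qubits

A qubit with Bloch radius $x$ has entropy $\ln2-\varphi(x)$, where
$$\varphi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.\tag{7}$$
We first treat influx supplied by resets, as in the encodings of [1, 3].

**Theorem III.9** (Resets and unital noise). Let a site consist of $N_r\ge1$ qubits that are reset to $|0\rangle$ and $N_m\ge1$ qubits that each undergo a unital channel $\Phi$. Let $\sigma$ be the largest singular value of the Bloch matrix of $\Phi$, and put
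$$\chi(x)=N_m\varphi(\sigma x),\qquad \Delta(x)=N_r\ln2-N_m[\varphi(x)-\varphi(\sigma x)].$$
Then
$$R_L=\max_{0\le x\le1}\min\{\Delta(x),\chi(x)/L\},\qquad \mathcal M=\chi(x_*),$$
where $x_*$ is the largest $x\in[0,1]$ with $\Delta(x)\ge0$. If $\sigma<1$, then $\mathcal M\le\frac{\sigma^2}{1-\sigma^2}N_r\ln2$, with equality in the limit $N_m\to\infty$.

One reset per step therefore sustains at most $\sigma^2/(1-\sigma^2)$ bits, and this constant is optimal. The purity cap of [14], for a closely related depolarizing model, is twice this value.

**Theorem III.10** (Weak coherence influx). Let $\mathcal N$ be the qubit channel $\mathbf r\mapsto W\mathbf r+\mathbf b$. Fix $W\ne0$ such that $\mathbf r\mapsto W\mathbf r$ has a positive definite Choi matrix, and put $\sigma=\sigma_{\max}(W)$. As $\mathbf b\to0$,
$$\lim_{n\to\infty}\frac{C_{\max}^{MC}(n)}n=\frac{\sigma^2}{1-\sigma^2}\,\mathbf b^T(I-WW^T)^{-1}\mathbf b+O(\|\mathbf b\|^3),\tag{8}$$
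$$R_L=\frac{\sigma^2}{\sigma^2+L(1-\sigma^2)}\cdot\frac{\mathbf b^T(I-WW^T)^{-1}\mathbf b}2+O(\|\mathbf b\|^3).\tag{9}$$

For optimal reservoirs, Eq. (8) is a relation of the kind sought in [3]. The number $\sigma$ is the largest spectral radius of $WR$ over rotations $R$. The amount and direction of the influx enter through a quadratic form.

## IV. Conclusions

The entropy balance is the only asymptotic limit on the memory of a unitarily encoded reservoir. It fixes the recall rates, the linear MC and the size of a universal reservoir. Any nonzero coherence influx, in a channel that is not constant, supports a memory proportional to the number of sites.

Our constructions are existence results. The fixed unitaries act on all sites, noise acts only between steps, and real inputs are quantized before encoding. We give no bound on gate complexity, and we do not claim that a typical Hamiltonian comes near the optimum. We also leave open whether $\ell=1$ suffices in Eq. (3) for every qubit channel, including amplitude damping. The recent additivity theorem for qubit channels [17] concerns the Holevo information without the constraint on $\Delta$.

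## Appendix A: Preparation for the proofs

We identify subspaces with their projectors. For mutually orthogonal subspaces $Q_\alpha$ and a set $A$ of labels, we write $Q_A=\bigoplus_{\alpha\in A}Q_\alpha$.

For a channel $\mathcal E$ with Stinespring isometry $V$, write $P\xrightarrow{\kappa}Q$ if $\|((I-Q)\otimes I)VP\|\le\kappa$. The triangle inequality for the Hilbert–Schmidt norm then gives, for every state $\rho$,
$$\sqrt{\mathrm{tr}\,(I-Q)\mathcal E(\rho)}\le\kappa+\sqrt{\mathrm{tr}\,(I-P)\rho}.\tag{A1}$$
If two orthogonal subspaces are each sent to $Q$ with error $\kappa$, their direct sum is sent to $Q$ with error $2\kappa$.

The first lemma controls all superpositions of exponentially many code blocks at once. It uses random column selection, a standard device in matrix analysis.

**Lemma A.1** (Orthogonal input subspaces). Let $\mathcal E$ be a channel on $\mathbb C^D$ with $D\ge2$, and let the $Q_\alpha$ be mutually orthogonal. Suppose that $\mathcal E^\dagger(Q_\alpha)$ has at least $r_\alpha$ eigenvalues in $[1-\epsilon,1]$. Let $g$ be a positive integer with $\kappa^2:=2/g+3\epsilon\ln D<1$. Then there are mutually orthogonal subspaces $P_\alpha$ of dimension $\lfloor r_\alpha/g\rfloor$ such that $P_A\xrightarrow{2\kappa}Q_A$ for every $A$.

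*Proof.* Take a dilation $V$ into a space of dimension at most $D^3$. Let $x_{\alpha i}$ be orthonormal eigenvectors of $\mathcal E^\dagger(Q_\alpha)$ with eigenvalues $\lambda_{\alpha i}\ge1-\epsilon$, and put
$$y_{\alpha i}=\lambda_{\alpha i}^{-1/2}(Q_\alpha\otimes I)Vx_{\alpha i},\qquad z_{\alpha i}=(I-VV^\dagger)y_{\alpha i}.$$
The whole family $(y_{\alpha i})$ is orthonormal, so $\sum z_{\alpha i}z_{\alpha i}^\dagger\le I$. Since $V^\dagger y_{\alpha i}=\lambda_{\alpha i}^{1/2}x_{\alpha i}$, we also have $\|z_{\alpha i}\|^2\le\epsilon$.

For each $\alpha$, form $\lfloor r_\alpha/g\rfloor$ disjoint groups of $g$ indices. Select one index from each group, uniformly and independently. The matrix Chernoff bound [18, Thm. 5.1.1] states that independent positive semidefinite $D'\times D'$ matrices $X_j$ with $\|X_j\|\le\epsilon$ satisfy
$$\mathbb E\Big\|\sum X_j\Big\|\le(e-1)\Big\|\sum\mathbb EX_j\Big\|+\epsilon\ln D'.$$
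The sum of the selected $zz^\dagger$ has mean at most $I/g$. Hence its norm is at most $\kappa^2$ for some selection.

Let $Y_\alpha$ be the span of the selected $y_{\alpha i}$, and let $Y=\bigoplus Y_\alpha$. Then $\|(I-VV^\dagger)Y\|\le\kappa$. In the polar decomposition $V^\dagger|_Y=\Theta B$, the map $\Theta$ is therefore an isometry and $\|I-B\|\le\kappa^2$. For $y\in Y$,
$$\|V\Theta y-y\|\le\|(I-B)y\|+\|(VV^\dagger-I)y\|\le2\kappa\|y\|.$$
Set $P_\alpha=\Theta Y_\alpha$. The claim follows because $Y_A$ lies in the range of $Q_A\otimes I$. ∎

**Lemma A.2** (Exact forgetting after a small perturbation). Let $\mathbf b\ne0$. There is $q$, depending only on $\mathcal N$, such that if $n-k\ge q$ in Eq. (2), then the pairs $(U_1,U_2)$ that give the ESP are dense.

*Proof.* The Choi matrix is positive with trace $d$, so $1+\|\mathbf b\|^2+\|W\|_F^2\le d^2$. Thus the unitarity [19] $\upsilon=\|W\|_F^2/(d^2-1)$ is less than one. If $R$ represents a Haar random unitary on traceless matrices, Schur's lemma gives $\mathbb E\|WRA\|_F^2=\upsilon\|A\|_F^2$ for every $A$. Hence there are unitary channels $\mathcal V_1,\dots,\mathcal V_q$ such that $\Lambda=\mathcal N\mathcal V_q\cdots\mathcal N\mathcal V_1$ contracts trace distances by a factor of at most $1/2$.

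Consider a special pair. Let $U_2=I$, and let $U_1$ be the cyclic shift of the sites, followed by $\mathcal V_j$ on site $n-q+j$ for $1\le j\le q$. These $q$ sites receive no input, so the content of every site undergoes $\Lambda$ once in each revolution. For a word $w$, the composed channel $\Phi_w$ is a permutation of sites times a product of single-site channels. As the length $T$ of $w$ grows, $\Phi_w$ approaches the set of constant channels, uniformly in $w$.

To a channel $\Phi$ with Kraus operators $E_i$, associate the Hermitian form
$$\Gamma_\Phi(X)=\sum_{i,j}|\mathrm{tr}\,E_iXE_j^\dagger|^2.$$
Its coefficients are polynomials in the entries of $\sum_iE_i\otimes\bar E_i$. For a constant channel with value $\omega$, it equals $\mathrm{tr}(\omega^2)\|X\|_2^2\ge d^{-n}\|X\|_2^2$. So for some $T$, the finite product $\prod_{|w|=T}\det\Gamma_{\Phi_w}$ is nonzero at the special pair. This product is real analytic on the connected manifold of pairs, and is therefore nonzero on a dense set.

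On that set, for all unit vectors $x,x'$,
$$\mathrm{tr}\big[\Phi_w(xx^\dagger)\Phi_w(x'x'^\dagger)\big]=\Gamma_{\Phi_w}(xx'^\dagger)>0.$$
No two outputs are orthogonal, so by compactness their trace distance is bounded away from one. Every traceless Hermitian matrix is a multiple of a difference of orthogonal states. Thus each of the finitely many $\Phi_w$ strictly contracts the trace norm on these matrices, and the ESP follows. ∎

The last lemma is a version of Mrs. Gerber's lemma for entangled qubits. Its linear consequence is known for semigroups through hypercontractivity [20]. We use three published results.

- *Wyner and Ziv* [21]. For $0\le\sigma\le1$, the function $\psi$ on $[0,\ln2]$ defined by $\psi(\varphi(x))=\varphi(\sigma x)$ is concave.
- *King* [22, Lem. 4]. Let $\Psi_s$ multiply the off-diagonal entries of a qubit by $s$. Given a qubit state $\omega$, any unital qubit channel with largest singular value $\sigma$ is a convex combination of channels $\mathcal U_i'\Psi_\sigma\mathcal U_i$. Here $\mathcal U_i,\mathcal U_i'$ are unitary, and each $\mathcal U_i(\omega)$ has both diagonal entries equal to $1/2$.
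- *Frenkel* [23]. With $A_-\ge0$ denoting the negative part of $A$, states $\rho,\omega$ satisfy
$$S(\rho\|\omega)=\int_{\mathbb R}\frac{\mathrm{tr}\,((1-t)\rho+t\omega)_-}{|t|(t-1)^2}\,dt.$$

For a state on $\ell$ qubits, put $\mathcal D(\rho)=\ell\ln2-S(\rho)$.

**Lemma A.3** (Entropy growth under unital qubit noise). If $\Phi$ is a unital qubit channel with largest singular value $\sigma$, then
$$\mathcal D(\Phi^{\otimes\ell}\rho)\le\ell\,\psi\big(\mathcal D(\rho)/\ell\big)\le\sigma^2\mathcal D(\rho).$$

*Proof.* The second inequality follows from Eq. (7). The function $\psi$ is continuous, nondecreasing and concave. For the first inequality, it is therefore enough to fix an affine majorant $\psi(z)\le\gamma+\eta z$ with $\eta\ge0$, and to prove $\mathcal D(\Phi^{\otimes\ell}\rho)\le\ell\gamma+\eta\mathcal D(\rho)$.

Let $\Psi_s$ act on the first qubit. We first show that every state $\rho$ satisfies
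$$S(\Psi_\sigma\rho\|\Psi_0\rho)\le\gamma+\eta S(\rho\|\Psi_0\rho).\tag{A2}$$
Put $\omega=\Psi_0\rho$, $X=\rho-\omega$ and $N(a)=\mathrm{tr}(\omega+aX)_-$. The function $N$ is convex and vanishes on $[-1,1]$. Conjugation by the Pauli matrix $Z$ fixes $\omega$ and reverses $X$. Hence $N$ is even, and the negative eigenspace of $X$ has $\omega$-weight at most $1/2$. It follows that
$$a\,\mathrm{tr}X_--\tfrac12\le N(a)\le a\,\mathrm{tr}X_-\qquad(a\ge0).$$
Write $N(a)=\int_{[1,\infty)}(|a|-h)_+\,dN'(h)$. These bounds give $\int dN'=\mathrm{tr}X_-$ and then $\int h\,dN'(h)\le1/2$.

Push the measure $2h\,dN'(h)$ forward under $x=1/h$, and place any missing mass at $x=0$. This gives a probability measure $\nu$ on $[0,1]$ with
$$N(a)=\int\tfrac12(|a|x-1)_+\,d\nu(x).$$
The integrand is the function $N$ of a single qubit with Bloch vector $(x,0,0)$. Frenkel's formula and Tonelli's theorem now give $S(\Psi_s\rho\|\omega)=\int\varphi(sx)\,d\nu(x)$ for $0\le s\le1$. This implies Eq. (A2).

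We now use induction on $\ell$, the case $\ell=0$ being trivial. Put $\Omega=\Phi^{\otimes(\ell-1)}$. The function $\mathcal D$ is convex and unitarily invariant. By King's decomposition, we may therefore replace the first factor $\Phi$ by $\Psi_\sigma$, and assume that the diagonal blocks of $\rho$ are $\rho^{(0)}/2$ and $\rho^{(1)}/2$ for states $\rho^{(j)}$. With $\tilde\rho=(\mathrm{id}\otimes\Omega)\rho$,
$$\begin{aligned}\mathcal D(\Psi_\sigma\tilde\rho)&=\tfrac12\sum_j\mathcal D(\Omega\rho^{(j)})+S(\Psi_\sigma\tilde\rho\|\Psi_0\tilde\rho)\\&\le\ell\gamma+\eta\Big[\tfrac12\sum_j\mathcal D(\rho^{(j)})+S(\rho\|\Psi_0\rho)\Big]=\ell\gamma+\eta\mathcal D(\rho).\end{aligned}$$
The inequality uses the induction hypothesis, Eq. (A2) for $\tilde\rho$, and data processing under $\mathrm{id}\otimes\Omega$. ∎

## Appendix B: Proofs of theorems

### 1. Proof of Prop. III.2

The ensemble consisting of $I/d$ alone has $\chi=0$ and $\Delta\ge0$, so $R_L\ge0$. Unital channels do not decrease entropy, so $\mathbf b=0$ forces $\Delta\le0$. If $W=0$, then $\chi=0$ for every ensemble.

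Otherwise, choose a traceless Hermitian $X$ with $\mathcal N(X)\ne0$. The two equally likely states $I/d\pm\epsilon X$ have $\chi>0$. For small $\epsilon$ they also have $\Delta>0$, because $S(\mathcal N(I/d))<\ln d$.

Finally, $\min\{L\Delta,\chi\}$ increases to $\chi$ whenever $\Delta>0$. ∎

### 2. Proof of Lem. III.3

Consider the random state
$$\xi=U_{u_0}\,\mathbb E[\rho_{-1}\mid u_{-L+1},\dots,u_{-1}]\,U_{u_0}^\dagger.$$
Unitary invariance and stationarity give $\mathbb ES(\xi)=S_{L-1}$. Since $u_0$ is independent of the past, $\mathcal N^{\otimes n}(\xi)=\mathbb E[\rho_0\mid u_{-L+1},\dots,u_0]$. The law of $\xi$ thus has the stated $\Delta$ and $\chi$, and $\Delta\ge0$ by concavity of entropy. Carathéodory's theorem, applied to $(\xi,S(\xi),S(\mathcal N^{\otimes n}\xi))$, replaces this law by a finite ensemble with the same values. This proves statement 1.

If $\mathbf b=0$, the echo state is maximally mixed and $S_0=S_L$. If $\mathbf b\ne0$, take $j$ independent copies of the ensemble and one more site in the state $I/d$. The new ensemble has $\Delta>0$, so $j\chi\le(jn+1)\mathcal M$. Letting $j\to\infty$ proves statement 2.

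By independence, $I(u_{-k};y)\le I(u_{-k};y\mid u_{-k+1},\dots,u_0)$. Both inequalities in statement 3 now follow from Holevo's bound. ∎

### 3. Proof of Thm. III.4

Call a quantity *negligible* if it is at most $e^{-c'n}$ for large $n$, where $c'>0$ and the threshold for $n$ do not depend on the automaton. We first prove Eq. (4), and obtain the ESP at the end. Note that $\Delta>0$ implies $\mathbf b\ne0$.

**Step 0: Reductions.** We may increase $r$ and $\mu$ slightly to absorb constant factors. By repeating each letter at most $d$ times, we may take the alphabet to be $\{0,\dots,d-1\}^k$, of size $K=d^k$. The mean of $|f^{-1}(m)|$ is $K$, so $K\le e^{nr}$. Since $r<\ln d$, we have $n-k\to\infty$.

Write the Hilbert space as $\mathbb C^K\otimes\mathcal H'$, and let $|+\rangle\in\mathbb C^K$ be the uniform superposition. We use two properties of the encoding: $Z_u$ is diagonal, and the vectors $Z_u|+\rangle$ form an orthonormal basis of $\mathbb C^K$.

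By leaving fewer than $\ell$ sites idle and grouping the rest into blocks of $\ell$, we may assume $\ell=1$ until Step 7. Put $D=d^n$ and $\mathcal E=\mathcal N^{\otimes n}$.

**Step 1: A ladder of entropies.** Put
$$s=\sum_vp_vS(\rho_v),\qquad s'=s-\Delta,\qquad \bar s=s'+\chi,\qquad s_*=S(\mathcal N(I/d))<\ln d.$$
For an integer $J$ and $0\le j\le J$, define
$$a_j=(1-j/J)\ln d+(j/J)s,\qquad a_j'=(1-j/J)s_*+(j/J)s'.$$
We choose $J$ so that $a_0',\dots,a_{J-1}'$ are distinct and $a_j'<a_{j+1}$ for all $j<J$. If $s_*=s'$, then $J=1$ works. Otherwise, any $J>\ln d/\min\{\Delta,\ln d-s_*\}$ works.

We also have $r+s'<s$ and $\mu+s'<\bar s$. Choose $\delta>0$ so that these two inequalities, the inequalities $a_j'<a_{j+1}$, and every strict inequality among $a_0',\dots,a_{J-1}',\bar s$ hold with a margin of $6\delta$.

Introduce $J$ *ladder labels* $j=0,\dots,J-1$ and $2|\Sigma|$ *code labels*. Give each label $\alpha$ an independent random product state $\xi_\alpha$ and three exponents, as follows.

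- For a code label, all $n$ factors are drawn independently from the ensemble. Its exponents are $(a_\alpha,a_\alpha',h_\alpha)=(s,s',\bar s)$.
- For the ladder label $j$, the first $\lfloor nj/J\rfloor$ factors are drawn in this way, and the others are $I/d$. Its exponents are $(a_j,a_j',a_j')$.

Let $\zeta_\alpha=\mathcal E(\xi_\alpha)$. Up to $O(1)$, the mean entropies of $\xi_\alpha$ and $\zeta_\alpha$ are $na_\alpha$ and $na_\alpha'$, and the product state $\mathbb E\zeta_\alpha$ has entropy at least $nh_\alpha$. The logarithm of an eigenvalue sampled from any of these states is a sum of independent bounded variables. By Hoeffding's inequality, the following three quantities are negligible:

- (a) the mean weight of the eigenvalues of $\xi_\alpha$ above $e^{-n(a_\alpha-\delta)}$;
- (b) the mean weight of the eigenvalues of $\zeta_\alpha$ below $e^{-n(a_\alpha'+\delta)}$;
- (c) the weight of the eigenvalues of $\mathbb E\zeta_\alpha$ above $e^{-n(h_\alpha-\delta)}$.

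**Step 2: Small orthogonal output subspaces.** This step is a form of the random coding argument of [15, 24]. Order the labels by taking first the ladder labels with $a_j'<\bar s$, then the code labels, and then the other ladder labels. Within each ladder group, let $a_j'$ increase.

Let $\Pi_\alpha$ be the spectral subspace of $\zeta_\alpha$ for eigenvalues at least $e^{-n(a_\alpha'+\delta)}$. Let $\Pi_{<\alpha}$ and $\Pi_{\le\alpha}$ be the spans of the $\Pi_\beta$ with $\beta<\alpha$ and $\beta\le\alpha$. The subspaces $Q_\alpha=\Pi_{\le\alpha}\ominus\Pi_{<\alpha}$ are mutually orthogonal, and
$$\dim Q_\alpha\le e^{n(a_\alpha'+\delta)}.\tag{B1}$$
The ordering and the margins give $\dim\Pi_{<\alpha}\le(J+2)e^{n(h_\alpha-5\delta)}$. Since $\Pi_{<\alpha}$ is independent of $\zeta_\alpha$, estimate (c) shows that $\mathbb E\,\mathrm{tr}\,\Pi_{<\alpha}\zeta_\alpha$ is negligible. Also,
$$\mathrm{tr}\,(I-Q_\alpha)\zeta_\alpha\le\mathrm{tr}\,(I-\Pi_\alpha)\zeta_\alpha+\mathrm{tr}\,\Pi_{<\alpha}\zeta_\alpha,$$
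so the left side has negligible mean by (b).

Let $e_\alpha$ be that left side plus the weight of the eigenvalues of $\xi_\alpha$ above $e^{-n(a_\alpha-\delta)}$. By (a), $\mathbb Ee_\alpha$ is negligible. Fix a realization in which the sum of $e_\alpha$ over ladder labels, plus its average over code labels, is negligible. Keep the better half of the code labels and identify them with $\Sigma$. Every remaining label now has $e_\alpha\le\epsilon_0:=e^{-c_1n}$, for some $c_1>0$.

**Step 3: Large orthogonal input subspaces.** Let $P_\alpha'$ be the spectral subspace of $\mathcal E^\dagger(Q_\alpha)$ for $[1-4\epsilon_0,1]$. Markov's inequality and the bound on $e_\alpha$ give
$$\tfrac34\le\mathrm{tr}\,P_\alpha'\xi_\alpha\le\epsilon_0+e^{-n(a_\alpha-\delta)}\dim P_\alpha'.$$
Apply Lem. A.1 with $g=\lceil e^{n\delta}\rceil$. We obtain mutually orthogonal subspaces $P_\alpha$ and a negligible $\kappa$ such that, under $\mathcal E$,
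$$\dim P_\alpha\ge e^{n(a_\alpha-3\delta)},\qquad P_A\xrightarrow{\kappa}Q_A\quad\text{for every }A.\tag{B2}$$
Fix $m_0\in\Sigma$ and write $P_J=P_{m_0}$, which is consistent with $a_J=s$. For $m'\in\Sigma$ and $j<J$, Eqs. (B1) and (B2) give
$$\sum_{(m,u):\,f(m,u)=m'}\dim Q_m\le e^{-2n\delta}\dim P_{m'},\qquad \dim Q_j\le e^{-2n\delta}\dim P_{j+1}.\tag{B3}$$
Summing these inequalities shows that $K\dim Q_\Sigma+\sum_j\dim Q_j\le D/2$ for large $n$.

Choose a subspace $Y$ of dimension $(K-1)\dim Q_\Sigma$ orthogonal to all the remaining $Q_\alpha$. Define $G_0$ by
$$\mathbb C^D=Q_\Sigma\oplus Y\oplus\bigoplus_{j<J}Q_j\oplus G_0.$$
Then $\dim G_0\ge D/2$.

**Step 4: The unitaries on the code.** Choose mutually orthogonal subspaces $T_m\subset\mathcal H'$, spanned by computational basis vectors, with $\dim T_m=\dim Q_m$. Let $U_2$ map $Q_m$ onto $|+\rangle\otimes T_m$ and $Y$ onto $|+\rangle^\perp\otimes T_\Sigma$.

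The subspaces $Z_u|+\rangle\otimes T_m$ form an orthogonal decomposition of $\mathbb C^K\otimes T_\Sigma$. By Eq. (B3), we can define $U_1$ isometrically on this space so that it maps $Z_u|+\rangle\otimes T_m$ into $P_{f(m,u)}$. Thus
$$U_uQ_m\subset P_{f(m,u)},\qquad U_uY\subset P_\Sigma.\tag{B4}$$

**Step 5: The unitaries off the code.** We construct a unitary $U_*$ from $\bigoplus_jQ_j\oplus G_0$ onto the orthogonal complement of $U_1(\mathbb C^K\otimes T_\Sigma)$. By Eq. (B3), there is room to impose $U_*Q_j\subset P_{j+1}$ for all $j<J$. This choice determines the subspace $C=U_*G_0$. It remains to choose the map from $G_0$ to $C$ so that no state stays trapped in $G_0$.

The ladder state $\xi_0$ is $I/D$, and $G_0\perp Q_0$. Hence
$$\mathrm{tr}\,G_0\mathcal E(I)\le\epsilon_0D\le\theta\dim G_0,\qquad\theta:=2\epsilon_0.$$
Order an orthonormal eigenbasis of the compression of $\mathcal E(I)$ to $G_0$ by increasing eigenvalue. Put $\beta=2\sqrt\theta$, which is at most $1/2$ for large $n$. Let $G_i$ be the span of the first $\lfloor\beta^i\dim G_0\rfloor$ basis vectors. The mean of the smallest eigenvalues is at most the mean of all of them, so
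$$\mathrm{tr}\,\mathcal E^\dagger(G_i)=\mathrm{tr}\,G_i\mathcal E(I)\le\theta\beta^i\dim G_0.$$
Since $\beta$ is negligible, $G_{i_*}=0$ for some $i_*$ independent of $n$.

Let $B_i\subset C$ be the spectral subspace of $C\mathcal E^\dagger(G_i)C$ for eigenvalues above $\sqrt\theta$. The trace bound gives $\dim B_i\le\sqrt\theta\,\beta^i\dim G_0$. The nested subspaces $\tilde B_i=\sum_{i'\ge i}B_{i'}$ therefore satisfy
$$\dim\tilde B_i\le\lfloor\beta^{i+1}\dim G_0\rfloor=\dim G_{i+1}.$$
Choose an orthonormal basis of $C$ in which every $\tilde B_i$ is spanned by an initial segment. Let $U_*$ send the ordered basis of $G_0$ to this basis. Then $U_*G_{i+1}\supset B_i$.

Finally, combine the basis of $G_0$ with orthonormal bases of the $Q_j$. Let $U_2$ send these vectors to the computational basis vectors of $\mathbb C^K\otimes T_\Sigma^\perp$, and set $U_1=U_*U_2^{-1}$ on that space. This completes the definitions of $U_1$ and $U_2$. Since $Z_u$ is diagonal, $U_u$ agrees with $U_*$ up to a phase on each chosen basis vector. For every $u$ we thus have
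$$U_uQ_j\subset P_{j+1},\qquad U_u(G_0\ominus G_{i+1})\subset C\ominus B_i.\tag{B5}$$

**Step 6: The dynamics.** In this step, an arrow refers to $\Phi_u$ and has negligible error, uniformly in $u$. Equations (B2), (B4) and (B5) give $G_0^\perp\to G_0^\perp\subset G_i^\perp$. By the definition of $B_i$, we also have $G_0\ominus G_{i+1}\to G_i^\perp$, with error $\theta^{1/4}$. Together these give $G_{i+1}^\perp\to G_i^\perp$.

Put $Q_{\ge j}=Q_\Sigma\oplus\bigoplus_{j\le j'<J}Q_{j'}$. The same equations give the whole chain
$$\mathbb C^D=G_{i_*}^\perp\to\cdots\to G_0^\perp\to Q_{\ge1}\to\cdots\to Q_{\ge J}=Q_\Sigma.$$
It has $t_0=i_*+J$ arrows. For every $A\subset\Sigma$, Eqs. (B2) and (B4) also give $Q_A\to Q_{f(A,u)}$.

Apply Eq. (A1) along the last $t_0+L$ steps before time $t$, starting from whatever state the reservoir then has. The weight of $\rho_t$ outside $Q_{f(\Sigma,u_{t-L+1}\cdots u_t)}$ is at most $(t_0+L)^2$ times a negligible quantity.

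Measure $U_2\rho_tU_2^\dagger$ in the computational basis. Output $m$ if the result lies in $\mathbb C^K\otimes T_m$, and output $m_0$ if it lies in none of these subspaces. Since $U_2Q_m\subset\mathbb C^K\otimes T_m$, Eq. (4) follows.

**Step 7: The ESP.** Undo the grouping and include the idle sites. By Lem. A.2, we obtain the ESP by changing each of $U_1,U_2$ by at most $e^{-n}$ in operator norm. Step 6 uses only $t_0+L$ steps from an arbitrary state. The error probability therefore changes by at most $(2t_0+2L+1)e^{-n}$, and Eq. (4) holds with a smaller $c$. ∎

### 4. Proof of Thm. III.5

Take i.i.d. uniform letters. The recall guarantee applies to the echo state, because it holds from every initial state. Fano's inequality and Lem. III.3(3) give
$$S_{L-1}-S_L\ge(1-\epsilon)\ln K-\ln2,\qquad S_0-S_L\ge(1-\epsilon)L\ln K-\ln2.$$
Statement 1 now follows from Lem. III.3(1) and (2).

For statements 2 and 3, apply Thm. III.4 to the shift register that stores the last $L$ letters. It has $K^L$ states and fan-in $K$, and $f(\Sigma,w)=\{w\}$ for every word of length $L$. In both cases Eq. (3) supplies a suitable ensemble.

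Once the error is below $1/3$, two states reached after washout with different last letters are at trace distance at least $1/3$. A window with positive input variance contains two different letters. The state variance in such windows is thus bounded below by a positive constant independent of time. Together with the ESP, this gives the nonstationary ESP. ∎

### 5. Proof of Thm. III.6

*Upper bound.* For $u$ uniform on $[-1,1]$, we have $\mathbb Ee^{\theta u}=\sinh\theta/\theta\le e^{\theta^2/6}$. By the variational formula for relative entropy, any law with mean $a$ has relative entropy at least $\sup_\theta(\theta a-\theta^2/6)=3a^2/2$ with respect to the uniform law. Apply this to the law of $u_{-k}$ given $y$, and average. Since $\mathrm{Var}\,u=1/3$, we obtain $C_k^{MC}\le2I(u_{-k};y)$. Summing and using Lem. III.3 gives $C_{tot}^{MC}\le2n\mathcal M$.

*Lower bound.* We may assume $\mathcal M>0$. Fix $0<\mu<\mathcal M$ and $0<\gamma<1$. Define the *gain* of an estimate $\hat u$ of $u$ as $3[u^2-(u-\hat u)^2]$. The mean gain of any estimate of $u_{-k}$ from $y$ is at most $C_k^{MC}$.

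Consider the test channel $\Pr(z\mid u)=(1+azu)/2$, with $z=\pm1$, and the estimate $\hat u=az/3$. Its mean gain is $a^2/3$, and its mutual information is $\mathbb E\varphi(a|u|)=a^2/6+O(a^4)$. The rate–distortion theorem [25] says that block codes approach the distortion of a test channel at any rate above its mutual information.

Taking $a$ small, we obtain a block length $h$ and $N\ge2$ codewords in $[-1,1]^h$ whose mean gain per block exceeds $(2-\gamma)\ln N$. This strict inequality persists if the inputs are first rounded to a sufficiently fine finite alphabet $\mathcal X_0$ and the nearest codeword is then chosen.

Define an automaton whose state consists of a buffer of fewer than $h$ letters and a list of $B$ codeword indices. Each input is appended to the buffer. When the buffer reaches length $h$, its codeword index is appended to the list, the oldest index is dropped, and the buffer is emptied. There are at most $h|\mathcal X_0|^hN^B$ states, and the fan-in is at most the constant $|\mathcal X_0|^hN$. Theorem III.4 therefore applies with $B=n\mu/\ln N-O(1)$.

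Put $L=(B+1)h$. Suppose that the outcome lies in $f(\Sigma,u_{-L+1}\cdots u_0)$ and has buffer length $p$. Its list then encodes the $B$ input blocks that precede the last $p$ inputs. Estimate those inputs by their codewords, and all others by zero.

For each fixed $p$, the resulting total gain $\Gamma_p$ is a sum of $B$ bounded i.i.d. variables. There are only $h$ values of $p$, so
$$\mathbb E\min_p\Gamma_p\ge B(2-\gamma)\ln N-O(\sqrt B).$$
By Eq. (4), the other outcomes reduce the mean gain by at most $O(L^3e^{-cn})$. Hence $\liminf_nC_{\max}^{MC}(n)/n\ge(2-\gamma)\mu$. Let $\gamma\to0$ and $\mu\to\mathcal M$. ∎

### 6. Proof of Thm. III.8

If $\mathbf b=0$, the maximally mixed initial state never changes. If $W=0$, the state is constant after one step. In either case, a functional computed to accuracy $\epsilon<1/2$ has oscillation at most $2\epsilon$, so universality fails.

Otherwise $\mathcal M>0$. By uniform continuity, $F$ is determined to within $\epsilon$ by finitely many recent inputs, rounded to a finite alphabet. Theorem III.4, applied to a shift register, recovers these with error at most $\epsilon$ for large $n$. Assigning a corresponding value of $F$ to each outcome defines the required observable.

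For the upper bound in Eq. (6), put $j_k=\max\{0,\lceil\log_2(2\lambda^k/\epsilon)\rceil\}$. Use the automaton that stores which of $2^{j_k}$ equal subintervals of $[-1,1]$ contains $u_{-k}$, and coarsens this record as the input ages. Two histories with the same record satisfy $\lambda^k|u_{-k}-v_{-k}|\le\epsilon$ for all $k$. The record depends only on the last $O(\ln(1/\epsilon))$ inputs. The fan-in is $2^{j_0}=O(1/\epsilon)$, and
$$\ln|\Sigma|=\frac{\ln^2(1/\epsilon)}{2\ln(1/\lambda)}+O(\ln(1/\epsilon)).$$
For $0<\mu<\mathcal M$, take $n=\lceil\ln|\Sigma|/\mu\rceil$. The fan-in is $e^{o(n)}$, so Thm. III.4 applies. Its error is below $\epsilon$ for small $\epsilon$.

For the lower bound, use uniform inputs and $F(\mathbf u)=\lambda^ku_{-k}$, for each $k$ with $\lambda^k\ge\epsilon$. Let $y_k$ be the corresponding outcome. The event $|y_k-\lambda^ku_{-k}|\le\epsilon$ has probability at least $1-\epsilon$. Under the product of the marginals, it has probability at most $\epsilon\lambda^{-k}$. Data processing gives
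$$I(u_{-k};y_k)\ge(1-\epsilon)\ln(\lambda^k/\epsilon)-\ln2.$$
By Lem. III.3, the sum of these mutual informations is at most $n\mathcal M$. This gives the matching bound. ∎

### 7. Proof of Thm. III.9

Take an ensemble on $\ell$ sites. Let $\omega_v$ be the marginal of $\rho_v$ on the $\ell N_m$ qubits that are not reset, and let $\omega_v'=\Phi^{\otimes\ell N_m}(\omega_v)$. Define $x\in[0,1]$ by $\sum_vp_v\mathcal D(\omega_v)=\ell N_m\varphi(x)$. Lemma A.3 and the concavity of $\psi$ give
$$\chi\le\sum_vp_v\mathcal D(\omega_v')\le\ell N_m\varphi(\sigma x)=\ell\chi(x).$$
Subadditivity gives $S(\rho_v)\le S(\omega_v)+\ell N_r\ln2$. Combined with the preceding bound, this yields $\Delta\le\ell\Delta(x)$.

Both bounds are attained together on one site. Make the reset qubits maximally mixed. Give the other qubits independent, equally likely Bloch vectors $\pm x\mathbf e$, where $\mathbf e$ is a unit right singular vector for $\sigma$.

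This proves the formula for $R_L$. By Eq. (7), $\Delta(x)$ is strictly decreasing if $\sigma<1$, and is a positive constant if $\sigma=1$. Since $\chi(x)$ is nondecreasing, $\mathcal M=\chi(x_*)$.

The last inequality in the theorem follows from $\varphi(\sigma x)\le\sigma^2\varphi(x)$. For $\sigma<1$ and $N_m\to\infty$, we eventually have $\Delta(x_*)=0$, and $x_*\to0$. Equality in the limit then follows from $\varphi(x)\sim x^2/2$. ∎

### 8. Proof of Thm. III.10

The assumption on the Choi matrix implies $\sigma<1$. We may assume $\mathbf b\ne0$. The entropy removed from a qubit with Bloch vector $\mathbf r$ is
$$G(\mathbf r)=\varphi(\|W\mathbf r+\mathbf b\|)-\varphi(\|\mathbf r\|).$$
Its maximum $\Delta_*$ is the thermodynamic capacity of [26] for a trivial Hamiltonian. Let $\tau$ be a maximizing state and $\tau'=\mathcal N(\tau)$, with Bloch vectors $\mathbf t$ and $\mathbf t'$. Since $G(\mathbf t)\ge G(0)>0$, we have $\|\mathbf t\|<\|\mathbf t'\|\le\sigma\|\mathbf t\|+\|\mathbf b\|$. Both norms are thus at most $\|\mathbf b\|/(1-\sigma)$.

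The quadratic approximation $\frac12(\|W\mathbf r+\mathbf b\|^2-\|\mathbf r\|^2)$ to $G$ is maximal at $\mathbf m=(I-W^TW)^{-1}W^T\mathbf b$. Equation (7) then gives
$$\Delta_*=\tfrac12\mathbf b^T(I-WW^T)^{-1}\mathbf b+O(\|\mathbf b\|^4).\tag{B6}$$

*Upper bound.* For small $\mathbf b$, both $\tau$ and $\tau'$ have full rank. The first-order condition at $\tau$ says that $\mathcal N^\dagger(\ln\tau')-\ln\tau$ is a multiple of the identity. Taking its expectation in $\tau$ shows that the multiple is $\Delta_*$. Hence every $\ell$-qubit state $\rho$, with $\rho'=\mathcal N^{\otimes\ell}(\rho)$, satisfies
$$S(\rho)-S(\rho')=\ell\Delta_*-S(\rho\|\tau^{\otimes\ell})+S(\rho'\|\tau'^{\otimes\ell}).\tag{B7}$$

Write $\mathcal N$ as the composition of the following three Bloch maps, applied from left to right:
$$\mathbf r\mapsto\frac{\mathbf r-\mathbf t}{1+\|\mathbf t\|},\qquad \mathbf r\mapsto\frac{1+\|\mathbf t\|}{1-\|\mathbf t'\|}W\mathbf r,\qquad \mathbf r\mapsto(1-\|\mathbf t'\|)\mathbf r+\mathbf t'.$$
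The first and third maps are mixtures of the identity with a constant channel. The first sends $\tau$ to $I/2$, and the third sends $I/2$ to $\tau'$. The middle map is a unital channel for small $\mathbf b$, by the assumption on the Choi matrix. Its largest squared singular value is $\eta=\sigma^2+O(\|\mathbf b\|)<1$.

Data processing for the outer maps and Lem. A.3 for the middle map give
$$S(\rho'\|\tau'^{\otimes\ell})\le\eta\,S(\rho\|\tau^{\otimes\ell}).$$
Every ensemble has $\chi\le\sum_vp_vS(\rho_v'\|\tau'^{\otimes\ell})$. Averaging Eq. (B7) therefore yields
$$\Delta+\frac{1-\eta}\eta\chi\le\ell\Delta_*.$$
It follows that $\mathcal M\le\eta\Delta_*/(1-\eta)$ and $R_L\le\eta\Delta_*/(\eta+L(1-\eta))$.

*Lower bound.* Let $\mathbf e$ be a unit vector with $\|W\mathbf e\|=\sigma$. For $x=O(\|\mathbf b\|)$, the two equally likely Bloch vectors $\mathbf m\pm x\mathbf e$ have
$$\Delta=\Delta_*-\tfrac12(1-\sigma^2)x^2+O(\|\mathbf b\|^4),\qquad \chi=\tfrac12\sigma^2x^2+O(\|\mathbf b\|^4).$$
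For $\mathcal M$, take $x^2=2(1-\|\mathbf b\|)\Delta_*/(1-\sigma^2)$, which makes $\Delta>0$ for small $\mathbf b$. For $R_L$, take $x^2=2L\Delta_*/(\sigma^2+L(1-\sigma^2))$. These choices match the upper bounds to within $O(\|\mathbf b\|^3)$. Equations (8) and (9) now follow from Eq. (B6) and Thm. III.6. ∎
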